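# The Minimax Regret of Optimistic Discrete Caching as a Function of the Predictor's Misses

Claude

*Autonomous unpublished manuscript*

## Abstract

A cache stores $C$ out of $N$ whole files, and an untrusted oracle announces a probability distribution before each request. Mhaisen, Sinha, Paschos and Iosifidis obtained regret $2\sqrt{CE_T}$, where $E_T$ is the oracle's total squared error, and a lower bound about five times smaller. We replace $E_T$ by the number $M_T$ of requests outside the oracle's $C$ most likely files. This number never exceeds $(1+1/C)E_T$, and it can be zero while $E_T$ grows linearly. We determine the minimax regret as an explicit function of $M_T$, up to a factor that tends to one as $C$ grows, uniformly over all error levels and all $N\ge 2C$. One policy attains the whole curve without knowing $T$ or $M_T$. For every $C$ we also prove the bound $(\sqrt{2C}+1.6)\sqrt{M_T}$, and we give a linear-time perturbed leader with regret $2\sqrt{CM_T}$. For files of unequal sizes, we replace the earlier $1/2$-approximate regret by ordinary regret, in polynomial time.

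## 1 Introduction

This paper asks how much a forecast of unknown quality is worth to a cache. The answer depends on how the forecast is scored. We score it by the misses it would cause if followed, and we find the best regret under that score, including the leading constant for large caches.

### 1.1 Motivation

We use the model of Mhaisen et al. [1]. The library has $N\ge2C$ files of equal size. In slot $t$ the policy receives a probability vector $\tilde\theta_t$, stores at most $C$ files, and then sees a request $i_t$, with indicator vector $\theta_t$. An *input* is a finite sequence of predictions and requests, fixed before the policy draws its random choices. Let $L_t(S)$ count the requests outside $S$ in the first $t$ slots. The regret on an input of length $T$ is
$$R_T=\mathbb E[\text{number of misses}]-L_T^\star,\qquad L_T^\star=\min_{|S|=C}L_T(S).$$

Write $E_T=\sum_t\|\theta_t-\tilde\theta_t\|_2^2$ and $E'_T=\sum_t\|\theta_t-\tilde\theta_t\|_1^2$. The main guarantees of [1] are
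$$R_T\le2\sqrt{CE_T}\qquad\text{and}\qquad R_T\le3.68\,\big(\ln (Ne/C)\big)^{1/4}\sqrt{CE'_T}. \tag{1}$$
The first is for an optimistic regularized leader. The second is for an optimistic perturbed leader and requires $C\ge11$. The lower bound in [1] has leading term $\sqrt{CE_T/(2\pi)}$.

Besides this gap, the bounds charge for errors that need not cause a miss. An oracle that always narrows the request down to two equally likely files has $E_T=T/2$, yet a cache of size two can serve every request. On such inputs the regularized policy of [1] can incur regret $\Omega(\sqrt{CT})$ (Appendix A.1).

We therefore define the *predicted cache* $P_t$ as the $C$ files with the largest entries of $\tilde\theta_t$, with ties broken by index. Set
$$m_t=\mathbf 1\{i_t\notin P_t\},\qquad M_t=m_1+\dots+m_t,$$
and call a slot with $m_t=1$ an *error*.

### 1.2 Methodology and Contributions

Let $\phi(x)=x+(1-x)\ln(1-x)$, an increasing bijection of $[0,1]$. Define
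$$D=(N-C)\ln\frac N{N-C}\in[C\ln2,\,C],\qquad
\Gamma(M)=\begin{cases}M,&0\le M\le D,\\ M\,\phi^{-1}(D/M),&M>D.\end{cases}$$
We have $\Gamma(M)\le\sqrt{2DM}$, and the ratio tends to one as $M/D\to\infty$.

**Main result (Theorems 1, 3 and 5).** *Let $V(M)$ be the minimax regret over inputs with at most $M$ errors, for policies that are told $M$. For all $N\ge2C$ and all integers $M\ge0$,*
$$(1-21C^{-1/6})\,\Gamma(M)\le V(M)\le\Gamma(M).$$
*Moreover, for $C\ge3$, a policy that knows neither $T$ nor $M_T$ satisfies $R_T\le(1+O(C^{-1/6}))\,\Gamma(M_T)$ on every input. The implied constant is absolute.*

We also obtain guarantees with explicit constants.

- A regularized policy has $R_T\le(\sqrt{2C}+1.6)\sqrt{M_T}$ (Sec. 4). For $C\ge11$ this is strictly below the first bound in (1) on every input with $E_T>0$.
- A perturbed leader has $R_T\le2\sqrt{CM_T}\le(1+1/C)\sqrt{CE'_T}$ and takes $O(N)$ time per slot (Sec. 5). This removes the logarithm and the restriction on $C$ from the second bound in (1).
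- For unequal sizes, a polynomial-time policy has $R_T\le\sqrt{8KM_T}$, where $K$ is the largest number of files that fit together (Sec. 6). The corresponding results in [1] compete with only half of the benchmark's hits.

These policies all store $P_t$ with a small probability and otherwise follow a smoothed leader. The smoothing is chosen so that its cost in a slot is proportional to the probability of a miss. When $i_t\in P_t$, the occasional use of $P_t$ repays this cost in full, so only errors are charged.

**Notation.** We write $\Theta_t=\theta_1+\dots+\theta_t$, $Z(S)=\sum_{i\in S}Z_i$ for a vector $Z$, and $\mathcal K=\{x\in[0,1]^N:\sum_ix_i\le C\}$. Running times count arithmetic operations and random draws.

## 2 Background and Related Work

### 2.1 Caching and Learning

Paschos et al. [2] brought gradient methods to adversarial caching, and Bhattacharjee et al. [3] gave a perturbed leader and a lower bound. Without predictions, gradient descent achieves $\sqrt{C(1-C/N)T}$ for a known horizon [4, 5].

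The closest work is [1]. Faticanti and Neglia [6] later treated batches of requests and gave a per-coordinate bound; see also the survey [7]. The bounds in [1, 6] measure numerical differences between $\theta_t$ and $\tilde\theta_t$. Learning-augmented paging [8, 9] concerns eviction policies and competitive ratios, which is a different criterion.

### 2.2 Small-Loss Bounds

The constant $D$ and entropic smoothing of the uncached files come from Warmuth and Kuzmin [10]. They obtain regret $\sqrt{2DB}+D$ when $L_T^\star\le B$ is known, and Nie et al. [11] prove lower bounds that match up to constant factors.

The order $O(\sqrt{CM_T}+C)$ can be obtained by combining such a policy with the predicted cache through a two-expert algorithm. See [12] for combinations with a baseline, and [1] for one with $O(\sqrt T)$ overhead. Our contribution includes the exact curve, its lower bound, and its attainment at all error levels at once.

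Vovk [13] proved sharp loss bounds for many experts using large deviations. Our lower bound is in that spirit and uses Wald's sequential test [14].

### 2.3 Adaptive Smoothing

Exponential perturbations and their memoryless analysis are due to Kalai and Vempala [15], and we use the potential viewpoint of [16]. Optimizing jointly over a decision and a scale is the conic lifting of [17, 18, 19]. Appendix A.2 uses predictive Blackwell approachability [20]. Aggregating learners tuned on a geometric grid is also standard [21], and we do it with Hedge [22].

## 3 Achievable Regret with a Given Number of Errors

We begin with two elementary lemmas.

**Lemma 1.** *On every input, $M_T\le(1+1/C)E_T$ and $4M_T\le(1+1/C)^2E'_T$.*

*Proof.* Suppose $m_t=1$, and let $w=\tilde\theta_{t,i_t}$. At least $C$ other files have probability at least $w$, so $w\le1/(C+1)$. Hence
$$\|\theta_t-\tilde\theta_t\|_2^2\ge(1-w)^2+Cw^2\ge\frac C{C+1},\qquad \|\theta_t-\tilde\theta_t\|_1=2(1-w)\ge\frac{2C}{C+1}.\qquad\square$$

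**Lemma 2.**

*(a) For $x\in[0,1)$, put $q=1-x$ and $z=-\ln q$. Then $\phi'(x)=z$, $\phi''(x)=1/q$ and $qz^2\le2\phi(x)$. The function $\sqrt\phi$ is convex on $[0,1]$.*

*(b) The ratio $\Gamma(M)/M$ is nonincreasing and at most $1$. The ratio $\Gamma(M)/\sqrt M$ is nondecreasing with limit $\sqrt{2D}$. In particular, $\Gamma(M)\ge\sqrt{M\min\{M,D\}}$.*

*Proof.* (a) We have $\phi(x)=q(e^z-1-z)\ge qz^2/2$. This says that $(\phi')^2\le2\phi\phi''$, which gives the convexity.

(b) Both claims are clear for $M\le D$. For $M\ge D$, the number $\varepsilon=\Gamma(M)/M$ decreases from $1$ to $0$, and $\Gamma(M)^2/M=D\varepsilon^2/\phi(\varepsilon)$. Finally, $\phi(\varepsilon)/\varepsilon^2=\sum_{k\ge2}\varepsilon^{k-2}/(k(k-1))$ increases from $1/2$ to $1$ on $[0,1]$. $\square$

We will often *restart* a policy. The optimal static loss on a concatenation of inputs is at least the sum of the optimal losses on the pieces. The regret is therefore at most the sum of the regrets on the pieces.

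Formally, $V(M)$ is the infimum over randomized policies of the supremum of $R_T$ over inputs of any length with $M_T\le M$.

**Theorem 1.** *For all $N\ge2C$ and all integers $M\ge0$, we have $V(M)\ge(1-21C^{-1/6})\,\Gamma(M)$.*

*Proof.* Since $V\ge0$, we may assume $M\ge1$ and $21C^{-1/6}<1$. First let $M>D$, and set
$$\varepsilon=\phi^{-1}(D/M),\quad\eta=-\ln(1-\varepsilon),\quad a=\ln\frac N{N-C},\quad\kappa=C^{1/6},\quad H=\frac{\kappa M}C.$$

*Step 1: a random input.* Let $n_1,\dots,n_N$ be independent Poisson processes of rate one. Define
$$X_i(s)=\varepsilon s-\eta\, n_i(s),\qquad\tau_i=\inf\{s:X_i(s)\ge a\},\qquad u_i=\min\{\tau_i,H\}.$$
Each arrival of $n_i$ in $[0,u_i]$ is a request for file $i$, and requests are presented in time order. A request at time $s$ is preceded by the uniform prediction on $A(s)=\{i:\tau_i\ge s\}$. Thus a file is retired once it has been requested too rarely.

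The process $e^{X_i}$ is the likelihood ratio of the Poisson law $Q$ of rate $1-\varepsilon$ against rate one. Under $Q$, the process $X_i$ has drift $\phi(\varepsilon)>0$ and variance rate $(1-\varepsilon)\eta^2\le2\phi(\varepsilon)$. In particular, $\tau_i$ has exponential tails under $Q$. There are no upward jumps, so $X_i(\tau_i)=a$ whenever $\tau_i<\infty$. Wald's identities give
$$\mathbb E_Q\tau_i=\frac a{\phi(\varepsilon)},\qquad\operatorname{Var}_Q\tau_i=\frac{a(1-\varepsilon)\eta^2}{\phi(\varepsilon)^3}\le\frac{2a}{\phi(\varepsilon)^2}.$$
For every $Q$-integrable $U$ determined by the path of $n_i$ up to $\tau_i$, a change of measure gives
$$\mathbb E[U;\tau_i<\infty]=e^{-a}\,\mathbb E_QU=(1-C/N)\,\mathbb E_QU. \tag{2}$$

Let $F=\{i:\tau_i<\infty\}$ and $\Delta=\big||F|-(N-C)\big|$. By (2), $|F|$ is binomial with mean $N-C$ and variance at most $C$. Using $a\le\ln2$ and $D\ge C\ln2$, we get
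$$\mathbb E\Delta\le\sqrt C,\qquad\mathbb E\sum_{i\in F}\tau_i=M,\qquad\mathbb E\sum_{i\in F}\tau_i^2\le\frac{(a+2)M^2}D\le\frac{4M^2}C. \tag{3}$$

*Step 2: the regret of any policy on this input.* The set $A(s)$, and the cache that a policy would use at time $s$, depend only on its random choices and the history before $s$. Misses therefore occur with intensity at least $(|A(s)|-C)_+$, with equality for the predicted cache.

Let $S$ consist of $C$ files with the largest $\tau_i$. For each $s$, one of $S$ and $A(s)$ contains the other, so
$$\Lambda:=\int_0^H(|A(s)|-C)_+\,ds=\sum_{i\notin S}u_i.$$
Put $Y_i=u_i-n_i(u_i)$. Comparison with the static cache $S$ gives $\mathbb ER_T\ge\mathbb E\sum_{i\notin S}Y_i$.

The sets $S^c$ and $F$ are also nested, so they differ in exactly $\Delta$ files. By optional stopping,
$$\mathbb E\|Y\|_2^2=\mathbb E\sum_iu_i\le M+CH\le2\kappa M.$$
By Cauchy–Schwarz, replacing $S^c$ by $F$ changes the expected sum by at most
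$$\mathbb E\big[\sqrt\Delta\,\|Y\|_2\big]\le\sqrt{2\kappa M\sqrt C}=\sqrt2\,C^{1/3}\sqrt M.$$
Next, $\mathbb E_QY_i=\varepsilon\,\mathbb E_Qu_i$, and $u_i\ge\tau_i-\tau_i^2/(4H)$ for $i\in F$. So (2) and (3) give
$$\mathbb E\sum_{i\in F}Y_i=\varepsilon\,\mathbb E\sum_{i\in F}u_i\ge\varepsilon M(1-1/\kappa).$$
Thus every policy satisfies
$$\mathbb ER_T\ge(1-C^{-1/6})\,\Gamma(M)-\sqrt2\,C^{1/3}\sqrt M. \tag{4}$$

*Step 3: the error budget.* The variable $M_T-\Lambda$ is the terminal value of a compensated counting process, so its second moment is $\mathbb E\Lambda$. Also $\Lambda\le\sum_{i\in F}\tau_i+H\Delta$, which gives $\mathbb E\Lambda\le2M$. By independence and (3), $\sum_{i\in F}\tau_i$ has variance at most $4M^2/C$. Since $M\ge C/2$,
$$\mathbb E(M_T-M)_+\le\sqrt{2M}+\frac{2M}{\sqrt C}+\frac{\kappa M}{\sqrt C}\le\frac{5\kappa M}{\sqrt C}.$$

Suppose a policy has regret at most $v$ on all inputs with at most $M$ errors. After its $M$-th error, restart with the policy of Theorem 3(b), whose proof does not use the present theorem. The combined policy has regret at most $v+2\sqrt{C(M_T-M)_+}$ on every input. By (4) and Jensen's inequality,
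$$v\ge(1-C^{-1/6})\,\Gamma(M)-(\sqrt2+2\sqrt5)\,C^{1/3}\sqrt M.$$
As $\Gamma(M)\ge\sqrt{CM\ln2}$, we obtain
$$V(M)\ge(1-9C^{-1/6})\,\Gamma(M)\qquad\text{for }M>D. \tag{5}$$

*Step 4: small budgets.* Let $1\le M\le D$. Write $M'=\lfloor D\rfloor+1=kM+r$ with $0\le r<M$, and note that $kM\ge D/2$. Run $k$ policies in succession, each until its $M$-th error, and then follow the predicted cache. This shows $V(M')\le kV(M)+r$.

Since $\Gamma(M')\ge D\ge M'-1$, inequality (5) gives $kV(M)\ge kM-1-9C^{-1/6}D$. Therefore
$$V(M)/M\ge1-2/D-18C^{-1/6}\ge1-21C^{-1/6}.\qquad\square$$

## 4 Caching through Self-Scaled Regularization (`Scaled-Cache`)

Our first policy optimizes the strength of the regularizer together with the cache. Set
$$b=0.8\sqrt{2C},\qquad\gamma=\frac12+\frac1{eb},\qquad h(x)=b+\sum_j\phi(x_j).$$
Let $y_s\in\mathcal K$ be the vector of caching probabilities in slot $s$. Define the regret against $x$, and a potential, by
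$$\rho_t(x)=\sum_{s\le t}\langle\theta_s,x-y_s\rangle,\qquad W_t=\max_{\sigma\ge0,\ x\in\mathcal K}\big\{\sigma\rho_t(x)-\sigma^2h(x)\big\}.$$
The maximum exists because $h\ge b$. By Lemma 2(a), $\sqrt h$ is convex, so this is a concave program in the variables $(\sigma,\sigma x)$.

> **Algorithm 1 (`Scaled-Cache`).** In slot $t$:
> 1. Find $(\sigma,x)$ attaining $W_{t-1}$. If $\sigma=0$, take $x=0$.
> 2. Set $\pi=\min\{1,\gamma/\sigma\}$, with $\pi=1$ if $\sigma=0$. Set $y_t=(1-\pi)x+\pi\mathbf 1_{P_t}$.
> 3. Draw a set of at most $C$ files with inclusion probabilities $y_t$, using Madow's sampling [23].

**Theorem 2.** *For every $C\ge1$ and every input, Algorithm 1 satisfies*
$$R_T\le(\sqrt{2C}+1.6)\sqrt{M_T}.$$

*Proof.* We show that
$$W_t-W_{t-1}\le\Big(\gamma+\frac1{4b}\Big)m_t. \tag{6}$$

Fix $t$, and let $\sigma,x,\pi$ be as in the algorithm. Every $x_j$ is below $1$, because $\phi'(1^-)=\infty$ and lowering a coordinate preserves feasibility. If $\sigma>0$, optimality gives $\rho_{t-1}(x)=2\sigma h(x)$ and $\langle\Theta_{t-1}-\sigma\nabla h(x),u-x\rangle\le0$ for all $u\in\mathcal K$. Hence
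$$W_{t-1}=\sigma^2h(x),\qquad\rho_{t-1}(u)\le\sigma\big[2h(x)+\langle\nabla h(x),u-x\rangle\big].$$
Both relations also hold if $\sigma=0$, since then $\rho_{t-1}\le0$ on $\mathcal K$.

Take any $\lambda\ge0$ and $u\in\mathcal K$, and put $\xi=\lambda-\sigma$. The last display implies
$$\lambda\rho_{t-1}(u)-\lambda^2h(u)\le W_{t-1}-b\xi^2-\sum_jB_j, \tag{7}$$
where
$$B_j=\lambda^2\phi(u_j)+\sigma^2\phi(x_j)-\lambda\sigma\big[2\phi(x_j)+\phi'(x_j)(u_j-x_j)\big].$$
By convexity of $\sqrt\phi$, the bracket is at most $2\sqrt{\phi(x_j)\phi(u_j)}$. So every $B_j$ is nonnegative.

For the requested file $i=i_t$, put $q=1-x_i$, $z=-\ln q$ and $v=\lambda(u_i-x_i)$. If $u_i<x_i$, then $v-B_i\le0$. If $u_i\ge x_i$, then $\phi''\ge1/q$ between $x_i$ and $u_i$. Taylor's theorem and Lemma 2(a) then give
$$B_i\ge\frac{v^2}{2q}+zv\xi+\phi(x_i)\xi^2\ge\frac{(v+qz\xi)^2}{2q},$$
and hence $v-B_i\le q/2-qz\xi$.

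Let $d=x_i-y_{t,i}=\pi(m_t-q)$. Passing from $\rho_{t-1}$ to $\rho_t$ adds $v+\sigma d+\xi d$ to the left side of (7). Maximizing over $\xi$ in each of the two cases yields
$$W_t-W_{t-1}\le\sigma d+\frac q2+\frac{\max\{d^2,(d-qz)^2\}}{4b}. \tag{8}$$
There are three possibilities.

- If $m_t=0$ and $\pi=1$, then $y_{t,i}=1$. So $\rho_t\le\rho_{t-1}$ on $\mathcal K$, and $W_t\le W_{t-1}$.
- If $m_t=0$ and $\pi<1$, then $\sigma d=-\gamma q$. The maximum in (8) is at most $q^2(1+z)^2\le4q/e$, because $e^{-z}(1+z)^2\le4/e$. The right side of (8) is therefore nonpositive.
- If $m_t=1$, then $\sigma d+q/2\le\gamma(1-q)+q/2\le\gamma$. Both $d$ and $qz$ lie in $[0,1]$, so the maximum in (8) is at most $1$.

This proves (6). Since $W_0=0$ and $1/e+1/4<0.64$, we get $W_T\le(1/2+0.64/b)M_T$.

The indicator $x^\star$ of an optimal static cache has $h(x^\star)=C+b$ and $\rho_T(x^\star)=R_T$. Thus $W_T\ge(R_T)_+^2/(4(C+b))$, and
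$$(R_T)_+^2\le(C+b)\Big(2+\frac{2.56}b\Big)M_T=(\sqrt{2C}+1.6)^2M_T.\qquad\square$$

**Discussion.** By Lemma 1, the bound is at most
$$\big(\sqrt2+1.6/\sqrt C\big)\sqrt{1+1/C}\;\sqrt{CE_T}.$$
The coefficient of $\sqrt{CE_T}$ decreases in $C$, is below $1.99$ at $C=11$, and tends to $\sqrt2$. For one-hot predictions $M_T\le E_T/2$, so the coefficient tends to $1$. Appendix A.2 gives a Euclidean variant with regret $(\sqrt C+1)\sqrt{E_T}$, which improves the first bound in (1) for every $C\ge2$.

## 5 Caching through One-Sided Perturbations (`Mixed-FTPL`)

The remaining policies share a template. A *base rule* with scale $\sigma\ge0$ proposes a random cache, which misses in slot $t$ with probability $\mu_t(\sigma)$. We fix a function $p$ with values in $[0,1]$, and nondecreasing scales $\sigma_t$ determined by the past input. The *mixed policy* stores $P_t$ with probability $p(\sigma_t)$, and otherwise uses the base rule at scale $\sigma_t$.

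**Lemma 3.** *Suppose there are nondecreasing functions $\Psi_t(\sigma)$ with $\Psi_0=0$ and*
$$\Psi_t(\sigma)-\Psi_{t-1}(\sigma)\ge(1-p(\sigma))\,\mu_t(\sigma). \tag{9}$$
*Then the mixed policy has at most $\Psi_T(\sigma_T)+\sum_tp(\sigma_t)m_t$ expected misses.*

*Proof.* Put $\sigma_0=\sigma_1$. The miss probability in slot $t$ is $p(\sigma_t)m_t+(1-p(\sigma_t))\mu_t(\sigma_t)$. By (9) and monotonicity, the second term is at most $\Psi_t(\sigma_t)-\Psi_{t-1}(\sigma_{t-1})$. These differences telescope. $\square$

Except in Sec. 6, we use
$$p(\sigma)=1-\sigma(1-e^{-1/\sigma}),\qquad p(0)=1.$$
For a real budget $M\ge0$, define $\sigma^\star(M)=0$ if $M\le D$. Otherwise define $\sigma^\star(M)=-1/\ln(1-\varepsilon)$, where $\varepsilon=\phi^{-1}(D/M)$. The function $\sigma^\star$ is nondecreasing.

**Lemma 4.**

*(a) For all $M\ge0$, we have $D\sigma^\star(M)+Mp(\sigma^\star(M))=\Gamma(M)$.*

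*(b) If $K\ge1$ and $\sigma_t=\sqrt{M_{t-1}/K}$, then $K\sigma_T+\sum_tp(\sigma_t)m_t\le2\sqrt{KM_T}$.*

*Proof.* (a) The case $M\le D$ is immediate. Otherwise, with $\sigma=\sigma^\star(M)$, we have $p(\sigma)=1-\sigma\varepsilon$ and $D\sigma=M\phi(\varepsilon)\sigma=M(\sigma\varepsilon-1+\varepsilon)$. So $D\sigma+Mp(\sigma)=\varepsilon M$.

(b) We have $p(\sigma)\le\sqrt{1+\sigma^2}-\sigma$. Indeed, with $\eta=1/\sigma$ this reads $(\eta+e^{-\eta})^2\le1+\eta^2$, which is equivalent to $\eta\le\sinh\eta$. Error number $j+1$ therefore contributes at most
$$\frac{\sqrt{j+K}-\sqrt j}{\sqrt K}\le\sqrt K\big(\sqrt{j+1}-\sqrt j\big).$$
These bounds sum to $\sqrt{KM_T}$, and also $K\sigma_T\le\sqrt{KM_T}$. $\square$

> **Algorithm 2 (`Mixed-FTPL`).** Draw independent exponential variables $Z_1,\dots,Z_N$ of mean one. In slot $t$, store $P_t$ with probability $p(\sigma_t)$. Otherwise store the $C$ files with the largest values of $\Theta_{t-1,i}-\sigma_tZ_i$.

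**Theorem 3.** *For nondecreasing scales, Algorithm 2 satisfies*
$$R_T\le D\sigma_T+\sum_tp(\sigma_t)m_t. \tag{10}$$
*In particular:*

*(a) The constant scale $\sigma^\star(M)$ gives $R_T\le\Gamma(M)$ whenever $M_T\le M$.*

*(b) The scales $\sigma_t=\sqrt{M_{t-1}/C}$ give $R_T\le2\sqrt{CM_T}$ on every input.*

*Proof.* Let $Z_*=\min_{|S|=C}Z(S)$ and
$$\Psi_t(\sigma)=\mathbb E\min_{|S|=C}\big\{L_t(S)+\sigma(Z(S)-Z_*)\big\}.$$
This is nondecreasing in $\sigma$ and vanishes at $t=0$. The base rule in slot $t$ selects a minimizer for time $t-1$.

The successive spacings of the ordered $Z_i$ have means $1/N,1/(N-1),\dots$. Hence $\mathbb EZ_*=\sum_{j=0}^{C-1}(C-j)/(N-j)$, and
$$C-\mathbb EZ_*=(N-C)\sum_{k=N-C+1}^N\frac1k\le D.$$
Evaluating at an optimal static cache gives $\Psi_T(\sigma)\le L_T^\star+D\sigma$.

It remains to check (9), which is clear for $\sigma=0$. Let $\sigma>0$ and $i=i_t$, and condition on $(Z_j)_{j\ne i}$. Over sets of size $C$, define
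$$\alpha=\min_{S\ni i}\{L_{t-1}(S)+\sigma Z(S\setminus\{i\})\},\qquad\beta=\min_{S\not\ni i}\{L_{t-1}(S)+\sigma Z(S)\}.$$
The base rule can miss only if $\sigma Z_i\ge\beta-\alpha$. The request raises the minimum by
$$\min\{\alpha+\sigma Z_i,\beta+1\}-\min\{\alpha+\sigma Z_i,\beta\}=\int_0^1\mathbf 1\{\sigma Z_i>\beta-\alpha+r\}\,dr.$$
For all real $c$ and all $r\ge0$, we have $\Pr(\sigma Z_i>c+r)\ge e^{-r/\sigma}\Pr(\sigma Z_i\ge c)$. Since $\int_0^1e^{-r/\sigma}dr=1-p(\sigma)$, this proves (9).

Lemma 3 now gives (10). Parts (a) and (b) follow from Lemma 4 and $D\le C$. $\square$

**Discussion.** Each slot needs two selections of the top $C$ entries of a vector, which take $O(N)$ time. Thus the dependence on $N$ in (1) can be removed without introducing a projection. Part (a) gives $V(M)\le\Gamma(M)$, so by Theorem 1 this perturbed leader is asymptotically minimax when the number of errors is known.

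## 6 Caching Files with Unequal Sizes

In this section file $i$ has size $s_i\in(0,C]$, and $N$ is arbitrary. Let $\mathcal F=\{S:\sum_{i\in S}s_i\le C\}$ and $K=\max_{S\in\mathcal F}|S|$. The benchmark is $L_T^\star=\min_{S\in\mathcal F}L_T(S)$. The predicted cache $P_t$ may be any member of $\mathcal F$ computed from $\tilde\theta_t$, and $M_T$ counts its misses.

> **Algorithm 3 (`Mixed-UneqCache`).** In slot $t$:
> 1. Set $\sigma=\sqrt{2M_{t-1}/K}$. With probability $1/(1+\sigma)$, store $P_t$.
> 2. Otherwise draw independent integers $G_i\ge0$ with $\Pr(G_i\ge g)=(\sigma/(1+\sigma))^g$. Store a set in $\mathcal F$ that maximizes $\sum_{i\in S}(\Theta_{t-1,i}-G_i)$.

**Theorem 4.** *Algorithm 3 satisfies $R_T\le\sqrt{8KM_T}$ on every input. Given $P_t$, slot $t$ takes $O(N+t\min\{N,t\})$ operations.*

*Proof.* Take $p(\sigma)=1/(1+\sigma)$ and $\Psi_t(\sigma)=\mathbb E\min_{S\in\mathcal F}\{L_t(S)+G(S)\}$. The empty set is feasible, so $\Psi_0=0$. Each $G_i$ has mean $\sigma$ and is stochastically increasing in $\sigma$. Hence $\Psi_t$ is nondecreasing and $\Psi_T(\sigma)\le L_T^\star+K\sigma$.

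Define $\alpha,\beta$ as in the preceding proof, with $G$ in place of $\sigma Z$ and with minima over $\mathcal F$. Both are integers. A miss requires $G_i\ge\beta-\alpha$, and the minimum rises by $\mathbf 1\{G_i\ge\beta-\alpha+1\}$. For every integer $c$,
$$\Pr(G_i\ge c+1)\ge\frac\sigma{1+\sigma}\Pr(G_i\ge c),$$
so (9) holds. Lemma 3 gives
$$R_T\le\sqrt{2KM_T}+\sum_{j=0}^{M_T-1}\frac{\sqrt{2K}}{\sqrt{2K}+2\sqrt j}\le2\sqrt{2KM_T},$$
where we used $\sqrt{2K}+2\sqrt j\ge\sqrt{j+1}+\sqrt j$.

For the running time, discard the files with nonpositive profit $\Theta_{t-1,i}-G_i$. At most $\min\{N,t\}$ files remain, and their profits are integers with sum less than $t$. The standard dynamic program, which records the least size attaining each profit, solves this instance exactly in the stated time. $\square$

**Discussion.** If $P_t$ contains a most likely file, the proof of Lemma 1 with $C=1$ gives $M_T\le2E_T$. Then $R_T\le4\sqrt{KE_T}$, and $K\le C$ when all sizes are at least one. Competing with the full benchmark costs more time per slot than the rounding methods of [1]. It does not conflict with the hardness of Knapsack, because the profits are bounded by the number of requests.

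## 7 Expert-Based Caching at Every Error Level

We now attain $\Gamma$ without knowing the number of errors. A scale that grows gradually loses a constant factor in (10), because many errors are charged at scales that are too small. We instead use experts whose scales make rare, large jumps at staggered times.

Fix $\delta\in(0,1]$, and let
$$\omega=1+\delta,\qquad J=\max\Big\{3,\Big\lceil\frac{2\ln(1+1/\delta)}{\ln(1+\delta)}\Big\rceil\Big\}.$$

> **Algorithm 4 (`Staggered-Cache`).** Simulate $J$ copies of Algorithm 2, indexed by $j=0,\dots,J-1$. In slot $t$:
> 1. Copy $j$ uses the scale $\sigma^\star(B)$, where its budget $B$ is the least element of $\{\omega^{j+kJ}:k\in\mathbb Z\}$ with $B\ge M_{t-1}+1$.
> 2. Set $\sigma_t=\sqrt{M_{t-1}/\ln J}$. With probability $p(\sigma_t)$, store $P_t$.
> 3. Otherwise follow copy $j$ with probability proportional to $\exp(-L^j_{t-1}/\sigma_t)$, where $L^j_{t-1}$ counts that copy's misses.

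**Theorem 5.** *On every input, Algorithm 4 satisfies*
$$R_T\le(1+\delta)^2\big(\Gamma(M_T)+1\big)+2\sqrt{M_T\ln J}. \tag{11}$$
*For $C\ge3$, consider the policy that follows the predicted cache until $\lceil\sqrt C\rceil$ errors have occurred, and then starts Algorithm 4 afresh with $\delta=C^{-1/6}$. It satisfies*
$$R_T\le\big(1+O(C^{-1/6})\big)\,\Gamma(M_T),$$
*uniformly over all $N\ge2C$ and all inputs.*

*Proof.* We first compare Algorithm 4 with its best copy. Condition on the random choices of the copies, and let
$$\Psi_t(\sigma)=-\sigma\ln\Big(\frac1J\sum_je^{-L_t^j/\sigma}\Big)=\min_w\Big\{\sum_jw_jL_t^j+\sigma\sum_jw_j\ln(Jw_j)\Big\}.$$
The minimum is over probability vectors, and it also defines $\Psi_t(0)$. The second form shows that $\Psi_0=0$, that $\Psi_t$ is nondecreasing, and that $\Psi_T(\sigma)\le\min_jL_T^j+\sigma\ln J$. For $\sigma>0$,
$$\Psi_t(\sigma)-\Psi_{t-1}(\sigma)=-\sigma\ln\big(1-(1-e^{-1/\sigma})\mu_t(\sigma)\big)\ge(1-p(\sigma))\,\mu_t(\sigma),$$
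and (9) is again clear at $\sigma=0$. By Lemmas 3 and 4(b), the regret of Algorithm 4 exceeds that of any copy by at most $2\sqrt{M_T\ln J}$.

Next we find a good copy. Let $B$ be the least integer power of $\omega$ with $B\ge M_T+1$, and take the copy whose grid contains $B$. All its budgets are among $B_k=B\omega^{-kJ}$, $k\ge0$. An error in a slot $t$ with budget $B_k$ has $M_t\le B_k$, so there are at most $B_k$ such errors. By (10), Lemma 4(a) and Lemma 2(b), this copy has regret at most
$$\sum_{k\ge0}\Gamma(B_k)\le\Gamma(B)\sum_{k\ge0}\omega^{-kJ/2}\le(1+\delta)\,\Gamma(B).$$
The last step uses $\omega^{J/2}\ge1+1/\delta$. Lemma 2(b) also gives $\Gamma(B)\le\omega\,\Gamma(M_T+1)\le\omega(\Gamma(M_T)+1)$. This proves (11).

For the second claim, write $M=M_T$ and $k_0=\lceil\sqrt C\rceil$. Note that $k_0\le D$ when $C\ge3$. If $M\le k_0$, the policy uses the predicted cache throughout, so $R_T\le M=\Gamma(M)$.

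Suppose $M>k_0$. The restart and (11) give
$$R_T\le(1+\delta)^2\big(k_0+\Gamma(M-k_0)+1\big)+2\sqrt{M\ln J}.$$
If $M\le D$, then $k_0+\Gamma(M-k_0)=\Gamma(M)$. If $M>D$, then $\Gamma(M)\ge D$, so this sum is at most $(1+k_0/D)\Gamma(M)$. In both cases $\Gamma(M)\ge\sqrt{Mk_0}\ge k_0$. Therefore
$$\frac{R_T}{\Gamma(M)}\le(1+\delta)^2\Big(1+\frac{k_0}D+\frac1{k_0}\Big)+2\sqrt{\frac{\ln J}{k_0}}=1+O(C^{-1/6}),$$
since $J=O(C^{1/6}\log C)$. $\square$

**Discussion.** Theorems 1 and 5 show that advance knowledge of the oracle's quality is worth only a vanishing fraction of the regret for a large cache. This holds in the linear range $M_T\le D$, in the square-root range $M_T\gg D$, and throughout the transition. The number of copies does not grow with time.

## 8 Conclusions and Future Work

When an oracle is scored by the misses of its own cache, the minimax regret is $\Gamma(M_T)$ to leading order in $C$, and one policy attains it at all error levels. Our lower bound is informative only for large $C$, and we have not optimized the rate $C^{-1/6}$. We leave open the exact value for a fixed small cache. Fetching costs and bipartite networks are also not treated here.

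## A Appendix

### A.1 An Input That Separates the Policies

Fix $C\ge2$ and let $n\to\infty$. Request file $1$ for $n$ slots. Then request each of the files $2,\dots,C$ for $r=\lfloor\sqrt{n/(8C)}\rfloor$ slots. Every prediction puts mass $1/2$ on the requested file and $1/2$ on file $N$. Here $L_T^\star=M_T=0$, and the policies of Theorems 2, 3(b) and 5 never miss.

Now run Algorithm 1 of [1] from the empty cache. Its regularizers are centered at its past states $x_s$, with weights $w_s$ satisfying $\sum_{s\le t}w_s=\sqrt{t/(2C)}$. Its caching probabilities in slot $t$ are the Euclidean projection onto $\mathcal K$ of
$$\frac{\sum_{s<t}w_sx_s+\Theta_{t-1}+\tilde\theta_t}{\sum_{s<t}w_s}.$$
This projection does not increase any coordinate of a nonnegative vector. Coordinates $2,\dots,C$ are therefore zero during the first $n$ slots. Afterwards they are at most
$$\frac{\sum_{n<s\le T}w_s+r}{\sqrt{n/(2C)}}=\frac12+o(1).$$
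The regret of that policy is thus at least $(1/2-o(1))(C-1)r=\Omega(\sqrt{CT})$.

### A.2 A Bound in Terms of the Squared Error

**Proposition 1.** *Some policy satisfies $R_T\le(\sqrt C+1)\sqrt{E_T}$ on every input, without knowing $T$ or $E_T$.*

*Proof.* Let $r=C^{1/4}$, and let $\Pi$ be the Euclidean projection onto the cone $\{\sigma(x,r):\sigma\ge0,\ x\in\mathcal K\}$. For caching probabilities $y_t$, put $g_t=(\theta_t,-\langle\theta_t,y_t\rangle/r)$ and $G_t=g_1+\dots+g_t$.

In slot $t$, consider $s\in[0,\max_{x\in\mathcal K}\langle\tilde\theta_t,x\rangle]$. Let $\tilde g(s)=(\tilde\theta_t,-s/r)$ and $w(s)=\Pi(G_{t-1}+\tilde g(s))$. The continuous function $\langle w(s),\tilde g(s)\rangle$ is nonnegative at the left endpoint and nonpositive at the right. Choose a zero $s$, and write $w,\tilde g$ for the corresponding vectors.

If $w\ne0$, define $y_t$ by $w=\sigma(y_t,r)$. Otherwise choose any $y_t\in\mathcal K$ with $\langle\tilde\theta_t,y_t\rangle=s$. In both cases $s=\langle\tilde\theta_t,y_t\rangle$, and $w$ is orthogonal to both $g_t$ and $\tilde g$. The cache is drawn from $y_t$ by Madow's sampling.

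We have $\|w\|^2=\langle w,G_{t-1}\rangle\le\|w\|\,\|\Pi G_{t-1}\|$. Moreover, $\|\Pi G_t\|$ is the distance from $G_t$ to the polar cone, which contains $G_{t-1}+\tilde g-w$. Hence
$$\|\Pi G_t\|^2\le\|w+g_t-\tilde g\|^2\le\|\Pi G_{t-1}\|^2+\|g_t-\tilde g\|^2.$$
Since $|\langle\theta_t-\tilde\theta_t,y_t\rangle|\le1-\tilde\theta_{t,i_t}\le\|\theta_t-\tilde\theta_t\|_2$, the last term is at most $(1+r^{-2})\|\theta_t-\tilde\theta_t\|_2^2$. Therefore
$$R_T=\langle G_T,(x^\star,r)\rangle\le\sqrt{C+r^2}\,\|\Pi G_T\|\le\sqrt{(C+r^2)(1+r^{-2})E_T}=(\sqrt C+1)\sqrt{E_T}.\qquad\square$$
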